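\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The matrix deviation inequality for general norms and non-Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
If $A$ is a Gaussian matrix and $f$ a norm, the deviation of $f(Ay)$ from its mean is controlled, uniformly over an index set, by the Gaussian average of that set. Vershynin asked whether subgaussian matrices share this property. We show that it fails even for random signs, and we find the missing term for matrices with bounded entries. It grows with the power $1/2$ of the expected norm if the entries are independent and, up to logarithms, with the power $1/5$ if they are iid. Both exponents are optimal.
\end{abstract}

\section{Introduction}

Matrix deviation inequalities say that a random matrix acts on all points of a set nearly as it does on average. They give a common explanation of dimension reduction, sparse recovery and Dvoretzky's theorem \cite{Vershynin}.

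To describe them, let $A$ be a random $m\times n$ matrix and let $f:\R^m\to\R$ be sublinear, which means convex and positively homogeneous. Write $L(f)$ for the Lipschitz constant of $f$ in the Euclidean norm $\|\cdot\|$, and $B$ for the Euclidean unit ball of $\R^n$. For finite $Y\subset\R^n$ let $D(Y)$ be the diameter, and set
\[
G(Y)=\E\max_{y\in Y}\langle\gamma,y\rangle,\qquad
\Delta(f,Y)=\E\max_{y\in Y}\left|f(Ay)-\E f(Ay)\right|,
\]
where $\gamma$ is a standard normal vector. The letters $C$ and $c$ stand for positive universal constants, which may change between occurrences. The following result goes back to Schechtman \cite{Schechtman89,Schechtman06}; see \cite[Theorem 11.1.5]{Vershynin}.

\begin{theorem}\label{T:gauss}
If $A$ has independent standard normal entries and $Y\subset B$ is finite, then $\Delta(f,Y)\le CL(f)\left(G(Y)+1\right)$.
\end{theorem}

The strength of this bound is that it does not involve $\E f(Ay)$, which can be of order $L(f)\sqrt m$. Its proof depends on rotation invariance. If $\|x\|=\|y\|$, then $A(x+y)$ and $A(x-y)$ are independent, and changing the sign of the second vector exchanges $Ax$ and $Ay$.

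Does Theorem \ref{T:gauss} extend to subgaussian matrices? This is stated as an open question in \cite[Section 11.1]{Vershynin}. There are positive answers for the Euclidean norm, by Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}, and for $\ell_p$-norms and iid entries, by Sheu and Wang \cite{SheuWang}. Both use the explicit form of the norm. For general $f$, inequalities of Chevet type \cite{Vershynin,LS} estimate $\E\max_y f(Ay)$ only up to a constant factor, which is too coarse to see the deviation. For unbounded entries the concentration of convex functions already loses a logarithm \cite{HT}. We therefore focus on bounded entries, where each single variable $f(Ay)$ obeys the Gaussian concentration bound and only uniformity is at stake.

The answer involves one more parameter. It is the counterpart, for the matrix $A$, of the quantity $R$ in Maurer's chain rule for Gaussian averages \cite{Maurer}.

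\begin{definition}
For a sublinear function $f$ we set $R(f)=\max_{y\in B}\E f(Ay)$. We abbreviate $L=L(f)$ and $R=R(f)$. The nonincreasing rearrangement of the coordinates of $y$ is denoted by $y^{\downarrow}$.
\end{definition}

For independent centered entries in $[-1,1]$ we have $R\le L\sqrt m$. Our first result gives the upper bounds.

\begin{theorem}\label{T:main}
Let $A$ have independent entries with values in $[-1,1]$, let $f$ be sublinear and let $Y\subset B$ be finite.

(i) We have
\[
\Delta(f,Y)\le C\left(LG(Y)+L+\sqrt{LRG(Y)}\right).
\]

(ii) Suppose that within each row the entries are identically distributed. Then for every $\epsilon\in(0,1]$
\begin{equation}\label{E:eps}
\Delta(f,Y)\le C\left(LG(Y)+\epsilon R+L\epsilon^{-1/4}\sqrt{\ln 2n}\right),
\end{equation}
and consequently
\begin{equation}\label{E:main}
\Delta(f,Y)\le C\left(LG(Y)+L\sqrt{\ln 2n}+L^{4/5}R^{1/5}(\ln 2n)^{2/5}\right).
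\end{equation}

(iii) If, in the situation of (ii), the set $\{y^{\downarrow}:y\in Y\}$ has $N$ elements, then
\[
\Delta(f,Y)\le CL\left(G(Y)+\sqrt{\ln 2N}\right).
\]
\end{theorem}

The second result shows that the terms involving $R$ are necessary.

\begin{theorem}\label{T:lower}
In each of the following cases there are a random $m\times n$ matrix with independent symmetric entries in $[-1,1]$, a seminorm $f$ with $L\le2$, and a finite set $Y\subset B$ with the stated properties.

(i) Given a multiple $m\ge C$ of $8$ and $1\le g\le\sqrt m/4$: all entries have variance $1/2$, $G(Y)\le g$, $R\le2\sqrt m$ and $\Delta(f,Y)\ge c\sqrt g\,m^{1/4}$.

(ii) Given $n\ge C$: the entries are iid, $G(Y)\le1$, $R\le Cn^{5/2}$ and $\Delta(f,Y)\ge c\sqrt{n/\ln n}$.

(iii) Given $n\ge2$ and $m\ge C^n$: the entries are random signs, $G(Y)\le1$ and $\Delta(f,Y)\ge c\sqrt{n\ln m}$.
\end{theorem}

A few comments may help to place these statements.

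1. Vershynin's question has a negative answer. For independent, isotropic, subgaussian rows the Gaussian bound can be wrong by a factor of order $m^{1/4}$, and for random signs by a factor of order $\ln m$. Adding a small multiple of $\|\cdot\|$ turns the seminorms into norms.

2. Theorem \ref{T:lower}(i) matches Theorem \ref{T:main}(i) up to a constant. By Theorem \ref{T:lower}(ii) the exponent of $R$ in (\ref{E:main}) cannot be lowered, whatever power of $\ln 2n$ is allowed.

3. In (\ref{E:main}) the index set enters only through the Gaussian term $LG(Y)$. So for iid entries the Gaussian bound does hold for every set with $G(Y)\ge\sqrt{\ln 2n}+(R/L)^{1/5}(\ln 2n)^{2/5}$. By part (iii) it also holds for every set of permutations of one vector.

4. The entries in Theorem \ref{T:lower}(ii) are sparse. We do not determine the best additive term for the special case of random signs, nor the best logarithm in (\ref{E:main}).

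5. The method comes from \cite{Maurer}. There the supremum over the top layer of a composite class is treated as a process indexed by the bottom layer. Its increments are subgaussian apart from a drift of $R$ per unit distance, and majorizing measures show that the drift costs only $R$ times the diameter. Here the top layer is the dual ball of $f$, and our task is to find a geometry in which the drift is only $\epsilon R$. Maurer's argument has also been adapted to Bernoulli processes \cite{CR} and applied to Gaussian quadratic forms \cite{BMM}.

Section \ref{S:proof} proves Theorem \ref{T:main} and Section \ref{S:appl} draws some consequences. The examples are built in Section \ref{S:lower}. Two deterministic facts about permutations are postponed to Section \ref{S:geom}.

\section{Proving the deviation bounds}\label{S:proof}

We use the norm $\|W\|_\psi=\inf\{b>0:\E\exp(W^2/b^2)\le2\}$, so that $\|W\|_\psi\le b$ implies $\Pr\{|W|>s\}\le2e^{-s^2/b^2}$. The first tool is Maurer's consequence of the majorizing measure theorem \cite{Talagrand87}.

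\begin{theorem}\label{T:chain}
Let $X_y$ be a process indexed by a finite subset $Y$ of a Euclidean space, and let $a\ge0$ and $b>0$. Suppose that for all distinct $x,y\in Y$ there is a random variable $W$ with
\[
X_x-X_y\le a\|x-y\|+W\quad\text{and}\quad\|W\|_\psi\le b\|x-y\|.
\]
Then $\E\max_{y\in Y}|X_y-X_{y_0}|\le C\left(bG(Y)+aD(Y)\right)$ for every $y_0\in Y$.
\end{theorem}

Indeed, \cite[Theorem 3]{Maurer} states that the tail bounds $\Pr\{X_x-X_y>s\}\le K\exp(-s^2/(2\|x-y\|^2))$, with $K\ge1$, imply $\E\max_y(X_y-X_{y_0})\le C(G(Y)+D(Y)\sqrt{\ln K})$. Since $(s-t)_+^2\ge s^2/2-t^2$ for $s,t\ge0$, the processes $X/b$ and $-X/b$ satisfy these tail bounds with $K=2e^{a^2/b^2}$. It remains to use $D(Y)\le\sqrt{2\pi}\,G(Y)$.

The second tool is Talagrand's concentration inequality for convex functions (\cite{Talagrand95}, see also \cite[Section 5.2]{Vershynin}).

\begin{theorem}\label{T:conc}
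There is a universal constant $C_0$ such that, if $\xi$ has independent coordinates in $[-1,1]$ and $F$ is convex and $b$-Lipschitz, then $\|F(\xi)-\E F(\xi)\|_\psi\le C_0b$.
\end{theorem}

From now on $X_y=f(Ay)-\E f(Ay)$, and we may assume $L>0$. The function $A\mapsto f(Ay)$ is convex and $L\|y\|$-Lipschitz, so
\begin{equation}\label{E:point}
\|X_y\|_\psi\le C_0L\|y\|\quad\text{for all }y\in\R^n.
\end{equation}

The third tool is geometric. Call $x'$ a \emph{swap} of $x$ if it arises from $x$ by exchanging the coordinates within each of a family of disjoint pairs of indices. Let $P(x)$ be the convex hull of all coordinate permutations of $x$, and let $d(x,y)$ be the Hausdorff distance between $P(x)$ and $P(y)$. Note that $d(x,y)\le\|x-y\|$.

\begin{theorem}\label{T:geom}
(i) If $y$ is a permutation of $x\in\R^n$, there are swaps $x'$ of $x$ and $y'$ of $y$ such that
\[
\|x-x'\|^2+\|y-y'\|^2\le\|x-y\|^2\quad\text{and}\quad\|x'-y'\|^2\le\tfrac{11}{12}\|x-y\|^2.
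\]

(ii) For $0<\delta\le1$ the ball $B$ can be partitioned into at most $\exp(C\delta^{-1/2}\ln 2n)$ sets of $d$-diameter at most $\delta$.
\end{theorem}

We prepare the proof of Theorem \ref{T:main} with three lemmas. The first removes the small scales of $Y$, and repeats the proof of the chain rule in \cite{Maurer}. Let $Y_\epsilon$ denote a maximal subset of $Y$ with mutual distances at least $\epsilon$.

\begin{lemma}\label{L:net}
For $\epsilon>0$ we have $\Delta(f,Y)\le\Delta(f,Y_\epsilon)+C(LG(Y)+\epsilon R)$.
\end{lemma}

\begin{proof}
Let $Z=(Y-Y)\cap\epsilon B$. This set is symmetric and contains $0$, and $G(Z)\le2G(Y)$, $D(Z)\le2\epsilon$. By sublinearity
\[
f(Az)-f(Az')\le f(A(z-z'))\le R\|z-z'\|+X_{z-z'}.
\]
So (\ref{E:point}) and Theorem \ref{T:chain} give $\E\max_{z\in Z}f(Az)\le C(LG(Y)+\epsilon R)$. For each $y\in Y$ there is $y'\in Y_\epsilon$ with $y-y'\in Z$, and then $|X_y-X_{y'}|\le\max_{z\in Z}f(Az)+\epsilon R$. $\blacksquare$
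\end{proof}

In the other two lemmas the entries within each row are identically distributed. The next one adapts Schechtman's reflection argument, with swaps in place of orthogonal reflections.

\begin{lemma}\label{L:orbit}
If $y$ is a permutation of $x$, then $f(Ax)-f(Ay)$ has mean zero and $\|f(Ax)-f(Ay)\|_\psi\le CL\|x-y\|$.
\end{lemma}

\begin{proof}
The mean is zero because $Ax$ and $Ay$ have the same law. Suppose first that $y$ is a swap of $x$, with pairs $p=(j,l)$. Take independent random signs $\xi_{ip}$, independent of $A=(a_{ij})$. Form $A'$ by exchanging $a_{ij}$ and $a_{il}$ whenever $\xi_{ip}=-1$. Then $A'$ has the law of $A$, and
\[
A'x=u+T\xi,\qquad A'y=u-T\xi,
\]
where
\[
u=\tfrac12A(x+y),\qquad (T\xi)_i=\sum_{p=(j,l)}\xi_{ip}\,\frac{a_{ij}-a_{il}}2\,(x_j-x_l).
\]
Cauchy--Schwarz in each row shows that the linear map $T$ has norm at most $\|x-y\|$. Given $A$, the variables $f(u+T\xi)$ and $f(u-T\xi)$ have the same mean, and Theorem \ref{T:conc} applies to both. Integrating over $A$ we get $\|f(Ax)-f(Ay)\|_\psi\le2C_0L\|x-y\|$.

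In general let $\kappa$ be the maximum of $\|f(Ax)-f(Ay)\|_\psi/\|x-y\|$ over the finitely many pairs of distinct permutations of a given vector. Apply Theorem \ref{T:geom}(i) to a maximizing pair. The triangle inequality along $x,x',y',y$ gives $\kappa\le4C_0L+\kappa\sqrt{11/12}$, so $\kappa\le CL$. $\blacksquare$
\end{proof}

Convexity extends this bound to arbitrary pairs, at the price of a drift proportional to $d(x,y)$.

\begin{lemma}\label{L:drift}
For $x,y\in B$ there is a random variable $W$ with
\[
X_x-X_y\le2Rd(x,y)+W\quad\text{and}\quad\|W\|_\psi\le CL\left(\|x-y\|+\sqrt{d(x,y)}\right).
\]
\end{lemma}

\begin{proof}
Write $d=d(x,y)$. There is a convex combination $z=\sum_k\alpha_ky^{(k)}$ of permutations of $y$ with $\|x-z\|\le d$. Since $y$ is within $d$ of $P(x)$, we have $\|y\|\le\|x\|+d\le\|z\|+2d$. Hence
\[
\sum_k\alpha_k\|y^{(k)}-z\|^2=\|y\|^2-\|z\|^2\le4d.
\]
Together with $\|z-y\|\le2\|x-y\|$ this gives $\sum_k\alpha_k\|y^{(k)}-y\|\le2\sqrt d+2\|x-y\|$. Put
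\[
W=X_{x-z}+\sum_k\alpha_k\left(f(Ay^{(k)})-f(Ay)\right).
\]
By (\ref{E:point}) and Lemma \ref{L:orbit}, $W$ has mean zero and satisfies the required norm bound. Sublinearity gives $f(Ax)-f(Ay)\le Rd+W$. Exchanging $x$ and $y$ and taking expectations, we also find $\E f(Ay)-\E f(Ax)\le Rd$. Now add the two inequalities. $\blacksquare$
\end{proof}

\begin{proof}[of Theorem \protect\ref{T:main}]
(i) Sudakov's inequality \cite{LT} states that $\epsilon\sqrt{\ln|Y_\epsilon|}\le CG(Y)$. With (\ref{E:point}) and a union bound it gives $\Delta(f,Y_\epsilon)\le CL(1+G(Y)/\epsilon)$. Apply Lemma \ref{L:net} and optimize over $\epsilon>0$.

(ii) Fix an integer $k_1\ge0$ with $2^{-k_1}\le\epsilon$. For $0\le k\le k_1$ let $\mathcal B_k$ be the partition of Theorem \ref{T:geom}(ii) with $\delta=\epsilon2^{-k}$. Let $e_k(y)$ be the basis vector of $\R^{\mathcal B_k}$ which belongs to the cell containing $y$. We embed $Y_\epsilon$ in an orthogonal sum of Euclidean spaces by
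\[
\Phi(y)=y\oplus\bigoplus_{k=0}^{k_1}2^{-k}e_k(y).
\]
Then $D(\Phi(Y_\epsilon))\le3$ and
\begin{equation}\label{E:width}
G(\Phi(Y_\epsilon))\le G(Y)+\sum_{k=0}^{k_1}2^{-k}\sqrt{2\ln|\mathcal B_k|}\le G(Y)+C\epsilon^{-1/4}\sqrt{\ln 2n}.
\end{equation}

Take distinct $x,y\in Y_\epsilon$ and let $\rho=\|\Phi(x)-\Phi(y)\|$, so that $\rho\ge\|x-y\|\ge\epsilon$. We claim that there is $W$ with
\begin{equation}\label{E:claim}
X_x-X_y\le4\epsilon R\rho+W\quad\text{and}\quad\|W\|_\psi\le CL\rho.
\end{equation}
If $e_0(x)\ne e_0(y)$, then $\rho\ge1$, and by (\ref{E:point}) we can take $W=X_x-X_y$. Otherwise let $k\le k_1$ be the largest index with $e_k(x)=e_k(y)$. If $k<k_1$ then $\rho\ge2^{-k-1}$, and if $k=k_1$ then $\rho\ge\epsilon\ge2^{-k}$. In both cases
\[
d(x,y)\le\epsilon2^{-k}\le2\epsilon\rho\le2\rho^2,
\]
and (\ref{E:claim}) follows from Lemma \ref{L:drift}.

Thus Theorem \ref{T:chain} applies on $\Phi(Y_\epsilon)$ with $a=4\epsilon R$ and $b=CL$. Since $\E|X_{y_0}|\le CL$, it gives
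\[
\Delta(f,Y_\epsilon)\le C\left(L+LG(\Phi(Y_\epsilon))+\epsilon R\right).
\]
With (\ref{E:width}) and Lemma \ref{L:net} this proves (\ref{E:eps}). The choice $\epsilon=\min\{1,(L\sqrt{\ln 2n}/R)^{4/5}\}$ gives (\ref{E:main}).

(iii) Let $\Phi(y)=y\oplus e(y)$, where $e(y)$ is the basis vector of $\R^N$ which belongs to $y^{\downarrow}$. Then $G(\Phi(Y))\le G(Y)+\sqrt{2\ln N}$. We have $\|X_x-X_y\|_\psi\le CL\|\Phi(x)-\Phi(y)\|$, by Lemma \ref{L:orbit} if $e(x)=e(y)$ and by (\ref{E:point}) otherwise. Apply Theorem \ref{T:chain} with $a=0$ and use $\E|X_{y_0}|\le CL$. $\blacksquare$
\end{proof}

\section{Applications}\label{S:appl}

Our bounds do not depend on $|Y|$, so by continuity they extend to all subsets of $B$. We apply them to random embeddings and then pass to unbounded entries.

\subsection{Random embeddings in normed spaces}

Let $f$ be a norm and let $A$ have iid entries in $[-1,1]$, for example random signs. The number $k=(R/L)^2$ plays the role of the Dvoretzky dimension. We ask when
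\begin{equation}\label{E:dv}
\E\max_{y\in B}\left|f(Ay)-\E f(Ay)\right|\le\epsilon R.
\end{equation}
The classical net argument requires $n\ln(2/\epsilon)\le c\epsilon^2k$. For Gaussian matrices the logarithm was removed by Gordon \cite{Gordon} and Schechtman \cite{Schechtman89}. Since $G(B)\le\sqrt n$, inequality (\ref{E:eps}), used with a small multiple of $\epsilon$, shows that (\ref{E:dv}) holds as soon as
\[
n+\epsilon^{-1/2}\ln 2n\le c\epsilon^2k.
\]
So the Gaussian condition $n\le c\epsilon^2k$ suffices for every norm, provided that $n/\ln 2n\ge\epsilon^{-1/2}$.

Some proviso is needed. In the example for Theorem \ref{T:lower}(iii), $R$ is of order $\sqrt m$. There (\ref{E:dv}) fails for an $\epsilon$ of order $\sqrt{n\ln m/m}$, although $\epsilon^2k$ is at least of order $n\ln(1/\epsilon)$.

\subsection{Subgaussian matrices}

The proof of Theorem \ref{T:main}(i) uses the distribution of $A$ only through (\ref{E:point}). Suppose that $A$ has independent rows $A_i$ with $\|\langle A_i,y\rangle\|_\psi\le\|y\|$ for all $y$. By \cite{HT}, a convex $1$-Lipschitz function of $m$ independent variables of $\psi$-norm at most $1$ differs from its mean by at most $C\sqrt{\ln 2m}$ in $\psi$-norm. Hence Theorem \ref{T:main}(i) holds for $A$ with $L\sqrt{\ln 2m}$ in place of $L$. In view of Theorem \ref{T:lower}(i), this determines the worst-case deviation for independent subgaussian rows up to a logarithmic factor.

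Suppose now that the entries are iid with $\|a_{ij}\|_\psi\le1$. Let $t=\sqrt{\ln 2mn}$ and obtain $A'$ by clipping the entries to $[-t,t]$. Then
\[
\E\sum_{i,j}(a_{ij}-a'_{ij})^2\le mn\int_0^\infty4s\,e^{-(t+s)^2}ds\le2mn\,e^{-t^2}=1.
\]
So passing from $A$ to $A'$ changes $\Delta(f,Y)$ by at most $2L$ and $R$ by at most $L$. Applying Theorem \ref{T:main} to $A'/t$ and $tf$, we see that parts (ii) and (iii) hold for $A$ with $L\sqrt{\ln 2mn}$ in place of $L$.

\section{Proof of Theorem \protect\ref{T:lower}}\label{S:lower}

All three examples rest on one mechanism. The points $y_\tau$ are very close to each other, but the vectors $Ay_\tau$ have different laws. A seminorm can recognize $\tau$ from $Ay_\tau$ and then test a direction which depends on $\tau$. In this section the columns of $A$ are numbered $0,\dots,h$, where $h=n-1$, and $a$ denotes column $0$.

\begin{lemma}\label{L:test}
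Let $A$ have independent centered entries in $[-1,1]$, and let $y_1,\dots,y_N\in B$ have zeroth coordinate $1/2$. Suppose that $\phi_1,\dots,\phi_N$ are $1$-Lipschitz seminorms with
\begin{equation}\label{E:margin}
\E\phi_\tau(Ay_\tau)-\E\phi_\sigma(Ay_\tau)\ge2C_0\sqrt{\ln N}\quad\text{for all }\sigma\ne\tau.
\end{equation}
Then for every nonempty set $V$ of at most $N$ unit vectors in $\R^m$ there is a seminorm $f$ with $L(f)\le2$ and
\[
\Delta(f,\{y_1,\dots,y_N\})\ge\tfrac12\E\max_{v\in V}\langle v,a\rangle-C.
\]
\end{lemma}

\begin{proof}
List $V$ as $v_1,\dots,v_N$, with repetitions if necessary. For a permutation $\pi$ of $\{1,\dots,N\}$ put
\[
f_\pi(z)=\max_\sigma\left(\phi_\sigma(z)+|\langle v_{\pi(\sigma)},z\rangle|\right).
\]
Fix $\pi$ and $\tau$, let $\mu_\tau=\E\phi_\tau(Ay_\tau)$, and let $g_\sigma$ be the $\sigma$-th term of this maximum at $z=Ay_\tau$. We have $\E|\langle v,Ay_\tau\rangle|\le1$ for $v\in V$, and $\|g_\sigma-\E g_\sigma\|_\psi\le2C_0$ by Theorem \ref{T:conc}. So for $\sigma\ne\tau$
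\[
\E(g_\sigma-\mu_\tau-1)_+\le\int_{2C_0\sqrt{\ln N}}^\infty2e^{-s^2/(4C_0^2)}ds\le C/N,
\]
while for $\sigma=\tau$ the left side is at most $C$. Summation gives $\E f_\pi(Ay_\tau)\le\mu_\tau+C$.

Now let $\pi$ be uniformly distributed and independent of $A$. Let $j(a)$ be the first index maximizing $\langle v_j,a\rangle$, and put $\tau^*=\pi^{-1}(j(a))$. Then $\tau^*$ is uniform and independent of $A$. The largest deviation of $f_\pi(Ay_\tau)$ from its mean over $A$ is at least
\[
\phi_{\tau^*}(Ay_{\tau^*})-\mu_{\tau^*}+\langle v_{j(a)},Ay_{\tau^*}\rangle-C.
\]
For each $\tau$ the vector $Ay_\tau-a/2$ is centered and independent of $a$. So the last expression has expectation $\frac12\E\max_{v\in V}\langle v,a\rangle-C$, and some fixed $\pi$ does at least as well. $\blacksquare$
\end{proof}

We use two standard sets. With $s=\lfloor\log_2N\rfloor\le m$, the set $V_0=\{\pm s^{-1/2}\}^s\times\{0\}^{m-s}$ satisfies $\max_{v\in V_0}\langle v,a\rangle=s^{-1/2}\sum_{i\le s}|a_i|$. By the Gilbert--Varshamov bound, $\{0,1\}^r$ contains at least $e^{r/8}$ points with mutual Hamming distances at least $r/4$.

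\begin{proof}[of Theorem \protect\ref{T:lower}(i)]
Let $\eta=\sqrt g\,m^{-1/4}\le1/2$ and $h=N=\lfloor\exp(c_1\eta^2m)\rfloor$, with a small constant $c_1$. Group the rows in pairs and select one row of each pair according to the words of a Gilbert--Varshamov code. This gives sets $S_1,\dots,S_N$ of $m/2$ rows with $|S_\sigma\setminus S_\tau|\ge m/8$ for $\sigma\ne\tau$.

The entries of column $0$, and the entries $a_{i\tau}$ with $i\in S_\tau$, are uniform on $\{\pm2^{-1/2}\}$. All others take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let $y_\tau=(e_0+\eta e_\tau)/2$, so that $G(Y)\le\eta\sqrt{\ln N}\le g$. Let $\phi_\sigma(z)$ be $2/\sqrt m$ times the sum of the $m/4$ largest $|z_i|$ with $i\in S_\sigma$. This is a $1$-Lipschitz seminorm.

For $z=Ay_\tau$ we have $2|z_i|=2^{-1/2}+\eta b_i$, where the variables $b_i=\operatorname{sign}(a_{i0})a_{i\tau}$ are independent and distributed as $a_{i\tau}$. Therefore
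\[
\phi_\sigma(z)=m^{-1/2}(M+\eta T_\sigma),
\]
where $M=m/(4\sqrt2)$ and $T_\sigma$ is the sum of the $m/4$ largest $b_i$ with $i\in S_\sigma$. For $\sigma\ne\tau$
\[
\E T_\sigma\le\sum_{i\in S_\sigma}\E(b_i)_+=M-\left(\frac1{2\sqrt2}-\frac14\right)|S_\sigma\setminus S_\tau|\le M-\frac m{80}.
\]
If $Q$ counts the positive $b_i$ with $i\in S_\tau$, then $T_\tau=M-\sqrt2\,(m/4-Q)_+$, so $\E T_\tau\ge M-\sqrt m/2$. For large $m$ the left side of (\ref{E:margin}) is thus at least $\eta\sqrt m/100$, and (\ref{E:margin}) holds if $c_1$ is small. Lemma \ref{L:test} with $V=V_0$ gives $\Delta(f,Y)\ge c\eta\sqrt m-C$, and the constant is absorbed because $\eta\sqrt m=\sqrt g\,m^{1/4}$ is large. Finally $R\le L\sqrt m\le2\sqrt m$. $\blacksquare$
\end{proof}

For iid entries we recognize $\tau$ from order statistics. Let $z^*$ be the nonincreasing rearrangement of $(|z_i|)$. Recall that
\begin{equation}\label{E:l1}
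\|z^*-w^*\|_1=\int_0^\infty\Big|\#\{i:|z_i|>t\}-\#\{i:|w_i|>t\}\Big|\,dt\le\|z-w\|_1.
\end{equation}

\begin{lemma}\label{L:sorted}
Let $y_1,\dots,y_N\in B$ have zeroth coordinate $1/2$ and mutual distances at least $\delta$. Suppose that there are nonincreasing vectors $q_\tau\in[0,1]^m$ and numbers $k,\beta>0$ such that for all $\sigma,\tau$
\[
\langle q_\sigma,q_\tau\rangle=k\langle y_\sigma,y_\tau\rangle\quad\text{and}\quad\E\|(Ay_\tau)^*-q_\tau\|_1\le\beta\sqrt k.
\]
Then for the $1$-Lipschitz norms $\phi_\sigma(z)=\langle q_\sigma,z^*\rangle/\|q_\sigma\|$ the left side of (\ref{E:margin}) is at least $\delta^2\sqrt k/16-4\beta$.
\end{lemma}

\begin{proof}
Let $\theta$ be the angle between $y_\sigma$ and $y_\tau$. Since $\|q_\sigma\|\ge\sqrt k/2$, the number $\E\phi_\sigma(Ay_\tau)$ differs from $\|q_\tau\|\cos\theta$ by at most $2\beta$. For $\sigma\ne\tau$ the triangle $0,y_\sigma,y_\tau$ has base at least $\delta$ and height at least $1/2$. So $\sin\theta\ge\delta/2$ and $1-\cos\theta\ge\delta^2/8$. $\blacksquare$
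\end{proof}

\begin{proof}[of Theorem \protect\ref{T:lower}(ii)]
Let $k=C_1h^5$ with a large integer $C_1$, and let $m=k^2$. Each entry is a random sign with probability $1/k$ and is zero otherwise. Let $\tau$ run through a Gilbert--Varshamov code in $\{0,1\}^h$, of size $e^{h/8}\le N\le2^h$, and put
\[
(y_\tau)_0=\frac12,\qquad(y_\tau)_j=\frac{h-j+\tau_j}{2h^{3/2}}\quad(1\le j\le h).
\]
These vectors are nonnegative and nonincreasing, lie in $B$, and have mutual distances at least $\delta=1/(4h)$. They lie in a cube of side $h^{-3/2}/2$, so $G(Y)\le1$. Form $q_\tau$ by repeating each coordinate of $y_\tau$ exactly $k$ times and appending zeros.

Fix $y=y_\tau$ and let $z=Ay$. Obtain $z'$ from $z$ by putting zero in every row in which $A$ has more than one nonzero entry. Then
\[
\E\|z-z'\|_1\le mnk^{-2}\|y\|_1\le\sqrt k\,\|y\|_1.
\]
Let $k_j$ count the rows whose only nonzero entry is in column $j$. This variable is binomial, with mean in $[k-n,k]$ and variance at most $k$, so $\E|k_j-k|\le2\sqrt k$. By (\ref{E:l1})
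\[
\E\|z^*-q_\tau\|_1\le\E\|z-z'\|_1+\sum_jy_j\,\E|k_j-k|\le3\sqrt{nk}.
\]
By Lemma \ref{L:sorted} the left side of (\ref{E:margin}) is at least $\sqrt{C_1h}/256-12\sqrt n$. Hence (\ref{E:margin}) holds if $C_1$ is large.

Let $s=\lfloor\ln N/\ln 2m\rfloor$, so that $cn/\ln n\le s\le k/2$. Let $V$ consist of all vectors with exactly $s$ nonzero coordinates, each equal to $\pm s^{-1/2}$. Then $|V|\le(2m)^s\le N$. The variable $\max_{v\in V}\langle v,a\rangle$ is nonnegative, and it equals $\sqrt s$ when $a$ has at least $s$ nonzero entries. By Chebyshev's inequality this has probability at least $1/2$. Lemma \ref{L:test} gives $\Delta(f,Y)\ge\sqrt s/4-C$, which is the claim for large $n$. Finally $\E\|Ay\|^2=k\|y\|^2$, so $R\le2\sqrt k\le Cn^{5/2}$. $\blacksquare$
\end{proof}

\begin{proof}[of Theorem \protect\ref{T:lower}(iii)]
Ignoring some rows, we may assume that $m$ is a large power of $2^{16}$ and $m\ge2^{32n}$. For $1\le j\le h$ the interval $[4^{-j}/4,4^{-j}/2]$ has length at least $m^{-1/16}$, so it contains $m^{1/16}$ points with spacing $\delta=m^{-1/8}$. Let $Y$ consist of the $N=m^{h/16}$ vectors whose zeroth coordinate is $1/2$ and whose other coordinates are taken from these grids. Then $Y\subset B$, and $G(Y)\le1$ because the lengths of the intervals sum to less than $1$.

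For $y\in Y$ the variable $|(Ay)_i|$ is uniform on the $2^h$ numbers $\frac12+\sum_{j\ge1}\xi_jy_j\in[0,1]$, where $\xi\in\{\pm1\}^h$. Let $q$ list these numbers in decreasing order, each $m2^{-h}$ times. Since $y_j>\sum_{l>j}y_l$, their order is the lexicographic order of $\xi$ for every $y\in Y$. Averaging over $\xi$ therefore gives $\langle q_\sigma,q_\tau\rangle=m\langle y_\sigma,y_\tau\rangle$.

The count $\#\{i:|(Ay)_i|>t\}$ is binomial with mean $\#\{i:q_i>t\}$ and vanishes for $t\ge1$. So (\ref{E:l1}) gives $\E\|(Ay)^*-q\|_1\le\sqrt m/2$. By Lemma \ref{L:sorted} the left side of (\ref{E:margin}) is at least $m^{1/4}/16-2$. As $\ln N\le(\ln m)^2$, condition (\ref{E:margin}) holds for large $m$. Lemma \ref{L:test} with $V=V_0$ yields $\Delta(f,Y)\ge\frac12\sqrt{\log_2N}-C\ge c\sqrt{n\ln m}$. $\blacksquare$
\end{proof}

\section{Proof of Theorem \protect\ref{T:geom}}\label{S:geom}

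\begin{proof}[of part (i)]
Discard the indices with $x_j=y_j$. Call $j$ \emph{rising} if $x_j<y_j$ and \emph{falling} otherwise. Let $I_j=[\min\{x_j,y_j\},\max\{x_j,y_j\})$, let $\ell_j$ be its length, and let $J_j$ be its middle third. For each $t$ the vectors $x$ and $y$ have equally many coordinates not exceeding $t$. So among the indices with $t\in I_j$, as many are rising as falling. Let $\pi_t$ be a permutation of these indices which exchanges the two kinds.

We form disjoint pairs by visiting the indices in order of nonincreasing length. If $j$ is already paired at its turn, we pass on. Otherwise we look for an unpaired index $l$ of the opposite kind such that $I_l$ meets $J_j$. If there is one, we pair $j$ with $l$ and set $\lambda_j=\lambda_l=\ell_j$. If there is none, we call $j$ \emph{blocked}. A blocked index remains available as a partner later. Put
\[
S=\sum_{l\text{ paired}}\lambda_l\ell_l.
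\]

An index $j$ which is not blocked is paired and has $\lambda_j\ge\ell_j$. These indices contribute at most $S$ to $\|x-y\|^2=\sum_j\ell_j^2$. If $j$ is blocked and $t\in J_j$, then $l=\pi_t(j)$ was paired before the turn of $j$, so $\lambda_l\ge\ell_j$. As $\pi_t$ is injective,
\[
\frac13\sum_{j\text{ blocked}}\ell_j^2=\int\sum_{j\text{ blocked},\,t\in J_j}\ell_j\,dt\le\int\sum_{l\text{ paired},\,t\in I_l}\lambda_l\,dt=S.
\]
Hence $\|x-y\|^2\le4S$.

Consider a pair with rising member $r$, falling member $s$ and $\lambda=\lambda_r=\lambda_s$. Put $a=x_s-x_r$ and $b=y_r-y_s$, so that $a+b=\ell_r+\ell_s$. There is a point $t\in I_r\cap I_s$ which lies in the middle third of one of these two intervals, namely one of length $\lambda$. In
\[
a=(x_s-t)+(t-x_r),\qquad b=(y_r-t)+(t-y_s)
\]
all four terms are nonnegative, and each sum has a term which is at least $\lambda/3$. So $ab\ge\lambda(\ell_r+\ell_s)/6$. Summing over the pairs,
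\[
2\sum ab\ge S/3\ge\|x-y\|^2/12.
\]

Obtain $x'$ from $x$ by swapping the pairs with $a\le b$, and $y'$ from $y$ by swapping the remaining pairs. Either kind of exchange lowers the squared distance by $2ab$. Therefore
\[
\|x'-y'\|^2=\|x-y\|^2-2\sum ab\le\tfrac{11}{12}\|x-y\|^2.
\]
The same identity shows that $2\sum ab\le\|x-y\|^2$, so
\[
\|x-x'\|^2+\|y-y'\|^2=2\sum\min\{a,b\}^2\le\|x-y\|^2.\qquad\blacksquare
\]
\end{proof}

That few vectors suffice to represent a ball up to permutations was used by Gowers \cite{Gowers} in the construction of symmetric block bases. The exponent we need comes from Bronshtein's theorem \cite{Bronshtein}: for $0<\delta\le1$ the concave $1$-Lipschitz functions from $[1,2]$ to $[0,2]$ can be divided into at most $\exp(C\delta^{-1/2})$ classes of diameter at most $\delta$ in the uniform norm.

\begin{proof}[of part (ii)]
It suffices to obtain cells of diameter at most $C\delta$. The support function of $P(x)$ is $w\mapsto\langle w^{\downarrow},x^{\downarrow}\rangle$, so
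\[
d(x,y)=\max\left\{|\langle w,x^{\downarrow}-y^{\downarrow}\rangle|:w\in B\text{ nonincreasing}\right\}.
\]
Let $\bar x$ be the mean of the coordinates of $x$, and let $x^\circ=(x_j^{\downarrow}-\bar x)_j$. Let $H_x$ be the piecewise linear function on $[0,n]$ with $H_x(k)=\sum_{j\le k}x_j^\circ$ at the integers. It is concave and vanishes at both ends. Summation by parts gives
\begin{equation}\label{E:abel}
\langle w,x^{\downarrow}\rangle=\bar x\sum_{j=1}^nw_j+\sum_{k=1}^{n-1}(w_k-w_{k+1})H_x(k).
\end{equation}
For nonincreasing $w\in B$ the last sum has nonnegative terms and equals $\langle w,x^\circ\rangle\le\|x^\circ\|\le1$.

First divide $B$ into at most $C/\delta$ classes, on each of which $\sqrt n\,\bar x$ varies by at most $\delta$. Within a class the vectors with $\|x^\circ\|\le\delta$ form one cell, which has diameter at most $2\delta$ by (\ref{E:abel}).

For the other vectors $n\ge2$ and $\max H_x=\|x^\circ\|_1/2$, so by concavity $\delta/4\le H_x(n/2)\le\sqrt n$. Let $t_l=n2^{-l}$ for $1\le l\le\lceil\log_2n\rceil$. For $l\ge2$ the function $g_l(s)=H_x(st_l)/H_x(t_l)$ is concave and nonnegative on $[0,4]$, with $g_l(0)=0$ and $g_l(1)=1$. On $[1,2]$ it therefore takes values in $[2/3,2]$ and is $1$-Lipschitz. We record the Bronshtein class of every $g_l$ and all the integers $\lfloor\delta^{-1}\ln H_x(t_l)\rfloor$. The first of these integers has at most $C\delta^{-1}\ln(4n/\delta)$ possible values. Each later one has at most $C/\delta$ possible values given its predecessor, because $H_x(t_{l-1})/H_x(t_l)=g_l(2)\in[2/3,2]$. We make the same records for the function $t\mapsto H_x(n-t)$.

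Vectors of one class with identical records form a cell. Altogether there are at most $\exp(C\delta^{-1/2}\ln 2n)$ cells. If $x$ and $y$ lie in such a cell, then $|\ln H_x-\ln H_y|\le5\delta/2$ on $[1,n-1]$, so $|H_x-H_y|\le C\delta H_x$ there. By (\ref{E:abel}) this gives $d(x,y)\le C\delta$. $\blacksquare$
\end{proof}

\end{document}
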